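# Deterministic single-exponential recovery with localized loss for metric k-median and k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that repairs a supplied anchor solution of metric $k$-median, opening at most $m$ and closing at most $m$ facilities within the exact budget. On every finite rational metric it runs in time $(1/\varepsilon)^{O(m)}$ times a fixed polynomial. Against any solution obeying the same limits, its total cost is within $1+\varepsilon$ of a benchmark that charges factor one to the clients of retained centers, and at most $1+2(1-1/m)^m<1+2/e$ to the clients of new centers. The latter charge decreases when a retained center or an approximate proxy is nearby. The result holds for every fixed integer power $z$ of the distances, with $3^z-1$ in place of $2$. Assuming Gap-ETH, the limiting coefficient $1/e$ and the dependence $(1/\varepsilon)^{\Theta(m)}$ are both optimal.

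## 1 Introduction

An instance of metric clustering has a set $D$ of clients, a set $F$ of candidate facilities, rational metric distances $d$, and a budget $k\ge1$. Several clients or facilities may occupy one location. Fix an integer $z\ge1$, and for nonempty $X\subseteq F$ define

$$\operatorname{cost}(X)=\sum_{p\in D}d(p,X)^z,\qquad d(p,X)=\min_{x\in X}d(p,x).$$

Minimizing this cost subject to $|X|\le k$ is $k$-median when $z=1$ and $k$-means when $z=2$. Let $\operatorname{opt}_k$ be the minimum, and put $n=|D|\ge1$ and $N=|D|+|F|$.

For $k$-median, the polynomial-time approximation threshold is $1+2/e$ unless $\mathrm P=\mathrm{NP}$ [15, 23]. This paper concerns how much better one can do when most centers of a good solution are already known. We show that the constant-factor loss can be confined to the missing centers, and we determine the time this takes.

### 1.1 Recovery within $m$ changes

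An *anchor* is any supplied set $S\subseteq F$. Given an integer $m\ge1$, call a nonempty set $X\subseteq F$ *admissible* if

$$|X|\le k,\qquad |X\setminus S|\le m,\qquad |S\setminus X|\le m.$$

Let $O$ be an admissible comparison solution. Assign each client $p$ to a nearest center $o(p)\in O$, breaking ties arbitrarily, and write $d^*_p=d(p,O)$. For $i\in O$, let

$$\ell_i=\min\{d(i,s):s\in S,\ d(s,i)=d(s,O)\}$$

be the distance to the nearest anchor center in the Voronoi cell of $i$. An empty minimum is infinite. Define

$$b_p=\min\Big\{d(p,O\cap S),\ \ d^*_p+2\min\{d^*_p,\ell_{o(p)}\}\Big\},\qquad \kappa_m=\Big(1-\frac1m\Big)^m<\frac1e,$$

$$\Phi(O)=\sum_{p\in D}\Big[(1-\kappa_m)(d^*_p)^z+\kappa_m\,b_p^z\Big].$$

We always have $d^*_p\le b_p\le3d^*_p$. If $o(p)\in S$, then $b_p=d^*_p$, so the client contributes exactly its comparison cost.

**Theorem 1.1 (Localized recovery).** *Fix an integer $z\ge1$. There is a deterministic algorithm that takes a finite rational metric instance, an anchor $S$, an integer $m\ge1$ for which an admissible set exists, and a rational $0<\varepsilon\le1/2$. It returns an admissible set $X$ with*

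$$\operatorname{cost}(X)\le(1+\varepsilon)\,\Phi(O)\qquad\text{for every admissible }O.$$

*Its running time is $(1/\varepsilon)^{O(m)}$ times a polynomial in the input length. The hidden constant and the polynomial depend only on $z$.*

The next statement expresses this in the language of proxies used in [22].

**Corollary 1.2 (Recovery from proxies).** *Suppose $|S|\le k$, and let $O$ be any solution with at most $k$ centers and clusters $C_i$. Declare at most $m$ of its centers bad, and give each remaining good center $i$ a proxy $\phi_i\in S$. The proxies need not be distinct. Put*

$$D_g=\sum_{i\text{ good}}\sum_{p\in C_i}d(p,\phi_i)^z,\qquad P_b=\sum_{i\text{ bad}}\sum_{p\in C_i}d(p,i)^z.$$

*Then the output of Theorem 1.1 satisfies*

$$\operatorname{cost}(X)\le(1+\varepsilon)\Big(D_g+\big(1+(3^z-1)\kappa_m\big)P_b\Big).$$

The refined recovery theorem of [22, Theorem 1.1] treats $z=1$ on positive integral metrics of polynomial diameter. With $P=\operatorname{cost}(O)$, it assumes $|S|=|O|$, distinct proxies, $m=O(\log N)$, and $D_g\le P-P_b+\mu P$ for a small $\mu$. Its randomized algorithm has factor $1+2/e+\varepsilon$. The algorithm of [23] attains that factor without an anchor. Under the same promise, Corollary 1.2 gives the factor

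$$(1+\varepsilon)\big(1+\mu+2\kappa_m P_b/P\big)$$

in deterministic polynomial time, on any rational metric. If the bad clusters carry a tenth of the cost, this is below $1.074+O(\varepsilon+\mu)$.

Theorem 1.1 also helps when new centers serve every client. For $z=1$, suppose that each client has $d(p,O\cap S)\le\frac32d^*_p$ or $\ell_{o(p)}\le d^*_p/4$. The factor is then at most $(1+\varepsilon)(1+1/(2e))$, or about $1.184$. Without any such condition, take $\varepsilon=1/(24m)$. Since $\kappa_m\le(1-1/(4m))/e$, the factor against the best admissible set is at most $1+2/e-1/(12m)$. This takes polynomial time when $m=O(\log N/\log\log N)$.

### 1.2 Lower bounds and a global application

The coefficient and the running time in Theorem 1.1 have matching conditional lower bounds. Section 6 states the hypothesis.

**Theorem 1.3 (Optimality).** *Fix $z$ and assume Gap-ETH.*

1. *For fixed $0\le\kappa<1/e$, no algorithm with running time $f(m)$ times a polynomial always returns an admissible set of cost at most $\sum_p[(1-\kappa)(d_p^*)^z+\kappa b_p^z]$. For every fixed rational $\theta\in(1,3]$, this holds even if $|S|=k$ and all clients have $d^*_p=1$ and $b_p=\theta$.*
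2. *There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm with the guarantee of Theorem 1.1 runs in time $(1/\varepsilon)^{cm}$ times a polynomial. This holds even if $|S|=k$ and $\Phi(O)=\operatorname{cost}(O)$.*

Under Gap-ETH, therefore, no algorithm that is polynomial for unrestricted $m$, such as that of [23], can have our guarantee. We do not improve the worst-case factor for unrestricted $k$-median, but one solution can satisfy both bounds.

**Corollary 1.4 (Global application).** *Let $z=1$, and fix $0<\varepsilon\le1/2$ and $L_0>0$. A deterministic polynomial-time algorithm returns $X$ with $|X|\le k$ and $\operatorname{cost}(X)\le(1+2/e+\varepsilon)\operatorname{opt}_k$. Moreover, every solution $O$ with $|O|\le k$ and $|O\setminus X|\le L_0\log N$ satisfies*

$$\operatorname{cost}(X)\le(1+\varepsilon)\Big(\operatorname{cost}(O)+\frac2e\sum_{p:\,o(p)\notin X}d^*_p\Big).$$

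### 1.3 Earlier work and its role in the proof

Constant factors for $k$-median were obtained by LP rounding [8], Lagrangian methods [16], local search [4] and pseudo-approximation [17]. Cohen-Addad, Grandoni, Lee, Schwiegelshohn and Svensson [10] reached $2+\varepsilon$. One half of their algorithm repairs logarithmically many clusters of a local optimum on stable instances. Later work on stable instances gives $4+\varepsilon$ for $k$-means [3] and $1.89+\varepsilon$ for $k$-median [5]. The threshold result [23] builds on the separate iterative rounding framework of [7].

The closest predecessor is [22]. Although it is not stated there, the accounting in its Lemma 6.2 already gives $D_g+(1+2/e)P_b+\varepsilon P$ in expectation. That argument is randomized, treats $z=1$ on normalized metrics, and gives a time bound of $\exp(m\operatorname{poly}(1/\varepsilon))\operatorname{poly}(N)$. It bounds each bad cluster by a fixed multiple of its cost. The additions here are the finer benchmark $\Phi$, determinism, general metrics and powers, the dependence $(1/\varepsilon)^{O(m)}$, and the lower bounds.

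Several ingredients come from these papers. Leaders, balls and leaves originate with Cohen-Addad, Gupta, Kumar, Lee and Li [11]. Moving all clients of a lightly loaded center together is taken from [10, 22]. Paying for radius guesses with disjoint client sets is the idea of [22, Lemma 4.3]. Our population radius and net are variants of those of Mettu and Plaxton [20]. We also use two-point sampling [9], color coding [2, 21], and the usual LP rounding estimate for coverage [1, 14]. Keeping a linear term exact beside a submodular one follows Sviridenko, Vondrák and Ward [25].

The two extreme anchors have been studied separately. For $S=F$ and $k=|F|-m$, Byrka, Dudycz, Manurangsi, Marcinkowski and Włodarczyk [6] give an approximation scheme with parameter dependence $(m/\varepsilon)^{O(m)}$. For $S=\varnothing$ and $m=k$, the factors $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ are obtained in [11] with dependence $(k/\varepsilon)^{O(k)}$. Theorem 1.1 removes the parameter from the base in both bounds. Separate budgets inside and outside $S$ define red-blue median, for which local search gives $5+\varepsilon$ [13].

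### 1.4 Outline of the proof

Section 3 finds a leader near each new center. Leaders are clients from a short list or members of $S$. The lists come from a pairwise independent sequence, so all seeds can be enumerated. A greedy selection then leaves only $(1/\varepsilon)^{O(m)}$ choices for the radii of the leaders' balls.

We cannot afford to guess a leader that belongs to a large anchor. Section 4 therefore hashes $S$ into classes and closes one center from each. If the unknown removed center of a class is a leader, we require whichever member is closed to be replaced by a nearby facility. Every member of this *exchange class* is then a reliable fallback, whether or not it stays open. This device replaces the subset dynamic program and the two stopping rules of [22]. A separate branching step makes the total load of the removed centers negligible.

Section 5 bounds the cost of the remaining choices by a coverage objective plus linear exchange prices. One linear program rounds both, with no loss on the prices. Section 6 proves the lower bounds, and Section 7 assembles the algorithm.

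## 2 Conventions and reduction to a known cost scale

We regard $D$ and $F$ as disjoint index sets and allow zero distances between distinct indices. Distance to the empty set is infinite. Write $D(x,r)=\{p\in D:d(p,x)\le r\}$. For a nonnegative function $f$ on $D$, put $\|f\|=(\sum_pf(p)^z)^{1/z}$. The symbol $\operatorname{poly}$ denotes a polynomial in the input length, and $\kappa=\kappa_m$ in Sections 2–5.

A *leaf* $(w,t)$ is a virtual point at distance $d(x,w)+t$ from each $x\in D\cup F$. For a nonempty set $Z$ of facilities and leaves, $d(\cdot,Z)$ is 1-Lipschitz.

Sections 3–5 prove the following statement. Section 7 derives Theorem 1.1 from it by guessing $U$.

**Proposition 2.1 (Recovery at a known scale).** *Let $U>0$ be rational and let $1/\delta\ge100$ be an integer. In deterministic time $\delta^{-O(m)}\operatorname{poly}$ one can list admissible sets such that, for every admissible $O$ with $\|d^*\|\le U$, some listed $X$ satisfies*

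$$\operatorname{cost}(X)\le(1-\kappa)\big(\|d^*\|+33\delta U\big)^z+\kappa\big(\|b\|+33\delta U\big)^z.\tag{2.1}$$

Fix such an $O$ for the analysis, with clusters $C_i=\{p:o(p)=i\}$. Its kept, new and removed centers are

$$K=O\cap S,\qquad B=O\setminus S,\qquad R=S\setminus O.$$

Deleting a new center with an empty cluster preserves admissibility and $d^*$. It only enlarges the other Voronoi cells, so it cannot increase $b$. We therefore assume $C_i\ne\varnothing$ for all $i\in B$.

Set $\lambda=(\delta U)^z/m$. For nonempty $C\subseteq D$, define the population radius

$$\rho_C(x)=\min\{r>0:r^z\,|C\cap D(x,r)|\ge\lambda\}.$$

Write $\rho=\rho_D$, and $\rho_i=\rho_{C_i}(i)$ for $i\in B$. The algorithm uses only $\rho$.

**Lemma 2.2 (Population radii).** *The function $\rho$ is 1-Lipschitz, and $\rho(x)^z$ is a rational number computable in polynomial time. There is a function $g\ge0$ on $D$ with $\|g\|\le\delta U$ such that*

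$$\rho(i)\le\rho_i\le d^*_p+g(p)\qquad(i\in B,\ p\in C_i).\tag{2.2}$$

*Proof.* If $d_1\le d_2\le\cdots$ are the distances from $x$ to $C$, then $\rho_C(x)^z=\min_j\max\{d_j^z,\lambda/j\}$. This proves attainment and computability. The ball $D(y,\rho(x)+d(x,y))$ contains $D(x,\rho(x))$, which gives the Lipschitz bound. Enlarging $C$ cannot increase $\rho_C$, so $\rho(i)\le\rho_i$.

Put $g(p)=\rho_i$ if $p\in C_i$, $i\in B$ and $d^*_p<\rho_i$, and put $g(p)=0$ otherwise. If $C_i$ has $j$ such clients, then $j\rho_i^z\le\lambda$, since otherwise a slightly smaller radius would suffice. Hence $\|g\|^z\le m\lambda$. ∎

The analysis uses target radii and their Lipschitz envelope:

$$r_i=\begin{cases}\min\{\rho_i,\ \ell_i+\delta\rho_i\},&i\in B,\\0,&i\in K,\end{cases}\qquad h(x)=\min_{i\in O}\big(d(x,i)+r_i\big).$$

For $i\in B$ we have $0<\delta\rho_i\le r_i\le\rho_i$. The function $h$ is 1-Lipschitz, and (2.2) gives $h(p)\le2d^*_p+g(p)$. Thus

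$$\|h\|\le3U.\tag{2.3}$$

## 3 Deterministic selection of leaders and radii

This section produces the balls in which facilities will be opened. It replaces the adaptive sampling of [10, 22] by enumeration from one fixed weighting of the clients.

### 3.1 A net and short hitting lists

Scan the clients in nondecreasing order of $\rho$, starting from $T=\varnothing$. Add $p$ to $T$ whenever $d(p,S\cup T)>4\rho(p)$.

**Lemma 3.1 (The net).** *We have $|T|\le2m/\delta^z$ and $\|d(\cdot,S\cup T)\|\le9U$.*

*Proof.* A client of a kept center has $d(p,S)\le d^*_p$. For $p\in C_i$ with $i\in B$,

$$d(p,S\cup T)\le4\rho(p)\le4(d^*_p+\rho_i)\le8d^*_p+4g(p).$$

This proves the norm bound.

Distinct $t,t'\in T$ satisfy $d(t,t')>4\max\{\rho(t),\rho(t')\}$, so the balls $D(t,\rho(t))$ are disjoint. If $d(t,O)>2\rho(t)$, the clients of this ball cost at least $\lambda$ in $O$. There are at most $U^z/\lambda=m/\delta^z$ such points. Every other $t$ has a center of $O$ within $2\rho(t)$. That center lies in $B$, because $d(t,S)>4\rho(t)$. By separation, different points have different such centers. They account for at most $m$ further members of $T$. ∎

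If $|T|>2m/\delta^z$, no admissible solution has $\|d^*\|\le U$, and the algorithm returns an empty list.

**Lemma 3.2 (Hitting lists).** *Let the clients have nonnegative rational weights $\omega_p$ of total $\Omega>0$, and let $M\ge m$ be an integer. In time $(32eM/m)^m\operatorname{poly}$ one can list subsets of $D$ of size at most $m$ with the following property. For any at most $m$ client sets, each of weight at least $4\Omega/M$, some listed subset meets them all.*

*Proof.* Take a prime $q\in[2n,4n]$. Give client $p$ ownership of $\lceil n\omega_p/\Omega\rceil$ residues modulo $q$. This uses at most $2n$ residues; assign the others arbitrarily. Each target set owns at least a $1/M$ fraction of all residues.

For uniform residues $\alpha\ne0$ and $\beta$, consider the permutation $(\alpha\nu+\beta)_{\nu=1}^q$. Define the *level* of position $\nu$ as the least integer $j\ge0$ with $\nu\le2^jM$.

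Any two positions carry a uniform pair of distinct residues, so their indicators of hitting a target set have nonpositive covariance. If $2^jM<q$, the number of hits in the first $2^jM$ positions has mean at least $2^j$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $2^{-j}$. If $2^jM\ge q$, a hit is certain. The expected level of the first hit is therefore at most $\sum_{j\ge0}2^{-j}=2$. For some $(\alpha,\beta)$, the first hits of all target sets have total level at most $2m$.

For every $(\alpha,\beta)$, list the owners of each set of at most $m$ positions with total level at most $2m$. Since $\sum_\nu4^{-\operatorname{level}(\nu)}\le2M$, the number of these position sets is at most

$$4^{2m}\sum_{a=0}^m\frac{(2M)^a}{a!}\le(32eM/m)^m.$$

They are closed under taking subsets, so depth-first search enumerates them with polynomial work per set. There are fewer than $16n^2$ pairs $(\alpha,\beta)$. ∎

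**Lemma 3.3 (Candidate leaders).** *In time $\delta^{-O(m)}\operatorname{poly}$ one can list sets $L\subseteq D$ of size at most $2m$ such that, for one of them, every $i\in B$ has a point $w_i\in L\cup S$ with*

$$d(w_i,i)\le(1+\delta)r_i,\qquad d(w_i,i)\le d(w_i,O)+2\delta r_i.\tag{3.1}$$

*Proof.* If $r_i<\rho_i$, an anchor center attaining $\ell_i$ satisfies (3.1). Otherwise $r_i=\rho_i$, and we put $A_i=C_i\cap D(i,\rho_i)$. Any point $w$ within $\delta\rho_i$ of a client $p\in A_i$ satisfies (3.1), because

$$d(w,i)\le d^*_p+\delta\rho_i,\qquad d(w,O)\ge d^*_p-\delta\rho_i.$$

If $S\cup T$ contains such a point, use it.

For each remaining $i$, the set $A_i$ has weight at least $\delta^z\lambda$ under $\omega_p=d(p,S\cup T)^z$. The total weight is at most $(9U)^z$. Lemma 3.2 with $M=4\cdot9^zm/\delta^{2z}$ therefore lists a set meeting all these $A_i$. If the total weight is zero, no such $i$ remains and the empty set suffices. Take as $L$ every union of a listed set with at most $m$ members of $T$. The latter can be chosen in at most $(2e/\delta^z)^m$ ways. ∎

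### 3.2 Selecting leaders with short radius labels

Fix $L$ and the points $w_i$ from Lemma 3.3. For any point $w$, let the unit $u(w)$ be $\delta^2$ times the largest integer power of two not exceeding $\rho(w)$. For $i\in B$, let $j_i$ be the least positive integer with $t_i:=j_iu(w_i)\ge d(w_i,i)$. Since $\rho(w_i)\le\rho_i+d(w_i,i)\le3\rho_i$, we have $u(w_i)\le3\delta r_i$. Consequently

$$d(w_i,i)\le t_i\le(1+4\delta)r_i.\tag{3.2}$$

**Lemma 3.4 (Selected leaders).** *There is $A\subseteq B$ such that the points $w_i$, $i\in A$, are distinct and lie outside $K$, and the following hold for $Z^*=K\cup\{(w_i,t_i):i\in A\}$.*

1. *Every client has $d(p,Z^*)\le b_p+8\delta d^*_p+3g(p)$.*
2. *Every $i\in A$ has $d(w_i,i)\le d(w_i,O)+6\delta h(w_i)$.*
3. *The labels satisfy $\sum_{i\in A}j_i\le56m/\delta^3$.*

*Proof.* Start with $Z^*=K$ and scan $B$ in nondecreasing order of $r_i$. Put $i$ in $A$, and add its leaf, if at that moment

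$$d(i,Z^*)>(2+6\delta)r_i.\tag{3.3}$$

By (3.1) and (3.2), the added leaf is within $(2+5\delta)r_i$ of $i$. Thus every scanned center and every kept center has $d(i,Z^*)\le(2+6\delta)r_i$.

A selected leader is outside $K$ by (3.1) and (3.3). If $i'$ is selected before $i$, then $r_{i'}\le r_i$. Applying (3.3) to the leaf of $i'$ gives

$$d(w_i,w_{i'})>(2+6\delta)r_i-d(w_i,i)-t_{i'}\ge\delta r_i.\tag{3.4}$$

In particular, the selected leaders are distinct.

*Client distances.* Always $d(p,Z^*)\le d(p,K)$, which settles the clients of kept centers. For $p\in C_i$ with $i\in B$, (2.2) gives $r_i\le d^*_p+g(p)$ and $r_i\le\min\{d^*_p,\ell_i\}+\delta d^*_p+g(p)$. Hence

$$d(p,Z^*)\le d^*_p+(2+6\delta)r_i\le d^*_p+2\min\{d^*_p,\ell_i\}+8\delta d^*_p+3g(p).$$

Together these bounds prove the first assertion.

*The scale at a leader.* We claim that

$$r_i\le3h(w_i)\qquad(i\in A).\tag{3.5}$$

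Let $o\in O$ attain $h(w_i)$. The claim is immediate if $r_o\ge r_i$. Otherwise $o$ is kept or was scanned earlier, so $d(o,Z^*)\le3r_o$ when $i$ is scanned. Then (3.3) implies

$$(2+6\delta)r_i<(1+\delta)r_i+d(w_i,o)+3r_o,$$

which gives (3.5). The second assertion follows from (3.1) and (3.5).

*The label sum.* Call $i\in A$ *wide* if $\rho(w_i)\le\delta r_i/2$. By (3.4), the balls $D(w_i,\rho(w_i))$ of wide centers are disjoint. Each contains at least $\lambda/\rho(w_i)^z$ clients. By (3.5), these clients have $h(p)\ge r_i/3-\delta r_i/2\ge r_i/4$. Now (2.3) yields

$$\sum_{i\text{ wide}}\Big(\frac{r_i}{\rho(w_i)}\Big)^z\le\frac{(12U)^z}{\lambda}=m\Big(\frac{12}{\delta}\Big)^z.$$

There are at most $m$ terms, so Hölder's inequality bounds the sum of these ratios by $12m/\delta$. Every other selected center has ratio below $2/\delta$. Finally, $t_i\le2r_i$ and $u(w_i)\ge\delta^2\rho(w_i)/2$, so

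$$\sum_{i\in A}j_i\le\frac4{\delta^2}\sum_{i\in A}\frac{r_i}{\rho(w_i)}\le\frac{56m}{\delta^3}.\qquad∎$$

## 4 Exchange classes and heavily loaded removals

We next describe the choices left to the completion step. Color coding separates the unknown removals, as in [22]. Here a color class also carries a radius label, so it can represent a ball whose center has not been identified.

### 4.1 Plans and their realizations

A *plan* specifies the following data.

- Disjoint nonempty classes $S_1,\dots,S_q\subseteq S$, with $0\le q\le m$, each carrying a nonnegative integer label. A class is a *deletion class* if its label is zero and an *exchange class* otherwise. The rest of $S$ is denoted $S_0$.
- A set $W\subseteq D$ of leaders, each carrying a positive integer label.
- An integer $a\le m$ with $1\le|S|-q+a\le k$. It must be at least $|W|$ plus the number of exchange classes.

If $w$ is a leader with label $j$, or belongs to an exchange class with label $j$, its radius is $t(w)=ju(w)$. Let $Z$ consist of $S_0$ and all the resulting leaves $(w,t(w))$.

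The plan has $a$ *slots*, each with its own set of options.

- A leader $w$ has a slot whose options are the facilities $x$ with $d(w,x)\le t(w)$.
- An exchange class has a slot whose options are the pairs $(s,x)$ with $s$ in the class, $x\in F$ and $d(s,x)\le t(s)$.
- Each remaining slot is *free*, and its options are all facilities.

We discard a plan if $Z$ or one of its slots is empty. A *selection* $Y$ takes one option from each slot, and $F(Y)$ is the set of facilities $x$ so chosen. To *realize* $Y$, close the center $s$ of each chosen pair and one member of each deletion class. Then add $F(Y)$ to what remains of $S$.

**Lemma 4.1 (Realizations).** *Every realization $X$ is admissible, and $d(y,X)\le d(y,Z\cup F(Y))$ for every $y\in D\cup F$.*

*Proof.* We close $q\le m$ distinct centers and add at most $a\le m$ facilities. Hence $|X|\le|S|-q+a\le k$, and both change limits hold. The set is nonempty because $a\ge1$ or $|S|-q\ge1$.

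The set $X$ contains $S_0\cup F(Y)$. It has a facility within $t(w)$ of each leader $w$. A member $s$ of an exchange class either stays open or is replaced by a facility within $t(s)$. By the triangle inequality, $X$ is therefore at least as close to $y$ as each leaf of $Z$. ∎

Say that a plan *fits* $O$ if the following conditions hold.

- **(F1)** It has $|R|$ classes, each containing exactly one member of $R$.
- **(F2)** The set $Z$ contains all leaves of $Z^*$. If $K\ne\varnothing$, it also contains a nearest member of $K$ to each $s\in R$.
- **(F3)** Some selection $Y^*$ has $F(Y^*)=B$, and each pair $(s,i)$ in it satisfies $s\in R$ and $d(s,i)\le d(s,O)+6\delta h(s)$.

**Lemma 4.2 (Enumerating plans).** *In time $\delta^{-O(m)}\operatorname{poly}$ one can list plans, one of which fits $O$.*

*Proof.* We use the perfect hash families of [21]. For $1\le v\le|S|$, one can construct in time $2^{O(v)}\operatorname{poly}(|S|)$ a family of maps $S\to\{1,\dots,v\}$ such that every $v$-element subset is mapped bijectively by some member.

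Try every $v\le\min\{2m,|S|\}$, every map in the family, and every choice of at most $m$ nonempty preimages as classes. Also try having no classes. Try every $L$ from Lemma 3.3, every $W\subseteq L$ of size at most $m$, every $a\le m$, and all labels of sum at most $56m/\delta^3$. There are at most $2m$ labels, so the number of label vectors is at most

$$\binom{56m/\delta^3+2m}{2m}=\delta^{-O(m)}.$$

This proves the time bound.

Let $G$ consist of one nearest member of $K$ to each $s\in R$, with $G=\varnothing$ if $K=\varnothing$. Take a map that is bijective on $R\cup G$, and use the preimages meeting $R$ as classes. If $R=\varnothing$, use no classes. Then (F1) holds and $G\subseteq S_0$.

The selected leaders $w_i$, $i\in A$, are distinct members of $L\cup R$. Put those in $L$ into $W$, with labels $j_i$. For those in $R$, give the label $j_i$ to the class of $w_i$. Give every other class label zero, and set $a=|B|$. These labels are enumerated by Lemma 3.4(3), and (F2) holds.

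Place each $i\in A$ in the slot belonging to $w_i$, using the pair $(w_i,i)$ when $w_i\in R$. This is allowed by (3.2). Place $B\setminus A$ in the free slots. No slot is empty, and Lemma 3.4(2) gives (F3). Also $|S|-q+a=|O|$.

It remains to check $Z\ne\varnothing$. By Lemma 3.4(1), $Z^*$ is nonempty. If it has a leaf, so does $Z$. Otherwise $K\ne\varnothing$, and either $G\ne\varnothing$ or $S_0=S=K$. ∎

### 4.2 Branching on dense prefixes

Fix a plan. For $Q\subseteq S$ put $H_Q=Z\cup(S\setminus Q)$, and assign each client to a nearest member of $H_Q$ by a fixed tie rule. For $s\in S$, let $J_s$ be the set of clients assigned to $s$ itself; it is empty if $s\notin H_Q$. The *load* of $s$ is $\sum_{p\in J_s}d(p,s)^z$. The set $Q$ determines only this assignment and places no restriction on realizations.

**Lemma 4.3 (Light removals).** *For every plan one can list sets $Q$ in time $\delta^{-O(m)}\operatorname{poly}$. If the plan fits $O$, some listed $Q\subseteq R$ makes the total load of $R$ at most $(\delta U)^z$.*

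*Proof.* Put $\eta=(\delta/5)^z$, so that $1/\eta$ is an integer. Build a search tree with root $Q=\varnothing$. At a node $Q$, sort $S\setminus Q$ by nonincreasing load. For every $1\le c\le m-|Q|$, branch by adding to $Q$ any $c$ centers among the first $c/\eta$ positions. List all nodes.

A step of size $c$ has at most $(e/\eta)^c$ choices. There are $2^m$ sequences of positive integers with sum at most $m$. Thus the tree has at most $(2e/\eta)^m$ nodes.

Suppose that the plan fits and $Q\subseteq R$. Then $H_Q\supseteq Z^*$. By Lemma 3.4(1), the total load of all centers is at most $(3U+11\delta U)^z\le(5U)^z$. If the load of $R$ exceeds $(\delta U)^z$, it therefore exceeds an $\eta$ fraction of the total. Members of $Q$ have no load, because $R\cap S_0=\varnothing$.

Let $\omega_1\ge\omega_2\ge\cdots$ be the sorted loads, followed by a zero. Let $c_\nu$ count the members of $R$ in the first $\nu$ positions. Summation by parts gives

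$$\sum_\nu(\omega_\nu-\omega_{\nu+1})(c_\nu-\eta\nu)=\operatorname{load}(R)-\eta\sum_\nu\omega_\nu>0.$$

Hence $c_\nu>\eta\nu$ for some $\nu$. These $c_\nu$ members of $R$ lie in the first $c_\nu/\eta$ positions, so adding them is a branch of the tree. It strictly enlarges $Q$ within $R$. Repeating this step must end at a node with the stated load bound. ∎

## 5 Completing a plan within the budget

Fix a plan and a set $Q$, and write $H=H_Q$. As in [10, 22], we optimize a surrogate that includes the cost of moving clients away from closed centers. Each class loses exactly one center, so our surrogate has an explicit linear relaxation.

### 5.1 The surrogate and its rounding

For $s\in S$ and $t\ge0$, define

$$\gamma_s(t)=\sum_{p\in J_s}\big(d(p,s)+t\big)^z.$$

For $V\subseteq F$ and a selection $Y$, put

$$\Gamma(V)=\sum_{p\in D}d(p,H\cup V)^z+\sum_{S_j\text{ deletion class}}\ \min_{s\in S_j}\gamma_s\big(d(s,Z\cup V)\big),$$

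$$\pi(Y)=\sum_{(s,x)\in Y}\gamma_s\big(d(s,x)\big).$$

Thus each exchange option has a price, and all other options have price zero.

**Lemma 5.1 (Surrogate bound).** *For every selection $Y$, one can compute in polynomial time a realization $X$ with $\operatorname{cost}(X)\le\Gamma(F(Y))+\pi(Y)$.*

*Proof.* In each deletion class, close a center attaining the minimum in $\Gamma(F(Y))$. If a client is assigned to a leaf or to a center that is not closed, Lemma 4.1 gives $d(p,X)\le d(p,H\cup F(Y))$. The clients of a closed center $s$ cost at most $\gamma_s(d(s,X))$ in total. For a deletion class, $d(s,X)\le d(s,Z\cup F(Y))$ by Lemma 4.1. For a chosen pair $(s,x)$, we have $d(s,X)\le d(s,x)$. Since $\gamma_s$ is nondecreasing, summing proves the bound. ∎

**Lemma 5.2 (Rounding with exact prices).** *In deterministic polynomial time one can find a selection $Y$ such that, for every selection $Y^*$,*

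$$\Gamma(F(Y))+\pi(Y)\le\kappa\,\Gamma(\varnothing)+(1-\kappa)\,\Gamma(F(Y^*))+\pi(Y^*).\tag{5.1}$$

*Proof.* Index the summands of $\Gamma$ by $v$. Since each $\gamma_s$ is nondecreasing, every summand has the form $\min\{\beta_v,\min_{x\in V}c_{vx}\}$, with computable finite coefficients. For an option $e$ with facility $x$, let $\sigma_{ve}=\max\{\beta_v-c_{vx},0\}$, and let $\pi_e$ be its price. Taking an empty maximum to be zero, we have

$$\Gamma(F(Y))=\Gamma(\varnothing)-\sum_v\max_{e\in Y}\sigma_{ve}.$$

Solve the linear program that minimizes

$$\sum_e\pi_ey_e-(1-\kappa)\sum_{v,e}\sigma_{ve}x_{ve}$$

subject to $0\le x_{ve}\le y_e$, to $\sum_ex_{ve}\le1$ for every $v$, and to $y$ summing to one on each slot. The selection $Y^*$ gives a feasible point of value $\pi(Y^*)-(1-\kappa)\big(\Gamma(\varnothing)-\Gamma(F(Y^*))\big)$.

Choose one option independently in each slot according to an optimal $y$. Fix $v$ and $\tau>0$, and put $\xi=\sum_{e:\sigma_{ve}\ge\tau}x_{ve}\le1$. There are at most $m$ slots. By the arithmetic–geometric mean inequality and then convexity, the probability that no chosen option has $\sigma_{ve}\ge\tau$ is at most

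$$(1-\xi/m)^m\le1-(1-\kappa)\xi.$$

Integrating over $\tau$ gives $\mathbb E\max_{e\in Y}\sigma_{ve}\ge(1-\kappa)\sum_e\sigma_{ve}x_{ve}$. Also $\mathbb E\,\pi(Y)=\sum_e\pi_ey_e$. Thus (5.1) holds in expectation.

For any product distribution on the slots, each expected maximum can be computed exactly by sorting the values $\sigma_{ve}$ and multiplying the slots' miss probabilities. Fix the slots one at a time without increasing the conditional expectation. ∎

### 5.2 The cost of a fitting plan

*Proof of Proposition 2.1.* For every plan from Lemma 4.2 and every $Q$ from Lemma 4.3, compute a selection by Lemma 5.2 and list its realization from Lemma 5.1. All listed sets are admissible. Comparisons involving $\rho$ are made on $z$-th powers, and all other quantities are rationals of polynomial bit length. The total time is $\delta^{-O(m)}\operatorname{poly}$.

Consider a fitting plan, its selection $Y^*$, and the set $Q\subseteq R$ supplied by Lemma 4.3. The corresponding output satisfies

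$$\operatorname{cost}(X)\le\kappa\big(\Gamma(\varnothing)+\pi(Y^*)\big)+(1-\kappa)\big(\Gamma(B)+\pi(Y^*)\big).\tag{5.2}$$

Put $J=\bigcup_{s\in R}J_s$. Let $f(p)=d(p,H)$ on $J$ and $f(p)=0$ elsewhere, so that $\|f\|\le\delta U$. Define

$$E(p)=3f(p)+6\delta h(p)+8\delta d^*_p+3g(p).$$

By Minkowski's inequality, $\|E\|\le(3+18+8+3)\delta U=32\delta U$. We bound the two brackets in (5.2), using in each deletion class its member of $R$.

*Clients outside $J$.* Since $H\supseteq Z^*\supseteq K$, Lemma 3.4(1) gives $d(p,H)\le b_p+E(p)$. Also $d(p,H\cup B)\le d^*_p$.

*Deletion classes.* Let $s\in R$ lie in a deletion class, and let $p\in J_s$. By (F2), $d(s,Z)\le d(s,Z^*)$ and $d(s,Z\cup B)\le d(s,O)$. As $d(p,s)=f(p)$, we obtain

$$d(p,s)+d(s,Z)\le2f(p)+d(p,Z^*)\le b_p+E(p),$$

$$d(p,s)+d(s,Z\cup B)\le2f(p)+d^*_p\le d^*_p+E(p).$$

*Exchange classes.* Let $(s,i)\in Y^*$ and $p\in J_s$. By (F3) and the Lipschitz property of $h$,

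$$d(p,s)+d(s,i)\le2f(p)+d^*_p+6\delta\big(h(p)+f(p)\big)\le d^*_p+E(p)\le b_p+E(p).$$

By (F1), each client occurs in exactly one of these cases. The only terms not yet counted are those of $J$ in the first sum of $\Gamma$, and they total at most $\|f\|^z$. Therefore

$$\Gamma(\varnothing)+\pi(Y^*)\le\|b+E\|^z+\|f\|^z\le(\|b\|+33\delta U)^z,$$

$$\Gamma(B)+\pi(Y^*)\le\|d^*+E\|^z+\|f\|^z\le(\|d^*\|+33\delta U)^z.$$

Substitution in (5.2) proves (2.1). ∎

## 6 Lower bounds for recovery

We use Gap-ETH [12, 19] for formulas with linearly many clauses. By the degree reduction of [24], it gives constants $\gamma>0$ and $c_0$ with the following property. For 3-CNF formulas with $M$ clauses, each variable occurring in at most $c_0$ clauses, no $O(2^{\gamma M})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

We also use the following consequence of Gap-ETH [11, 18]. For every fixed $\zeta>0$, no algorithm running in time $f(m)$ times a polynomial distinguishes set systems in which $m$ sets cover the universe from those in which any $m$ sets leave at least a $1/e-\zeta$ fraction uncovered.

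Both reductions use the coverage metric of [15], with a parameter $\theta\in(1,3]$. Elements are clients and sets are facilities. A client is at distance $1$ from the sets containing it and at distance $\theta$ from the others. Distinct points on the same side are at distance $2$. The triangle inequality holds because $2\le1+1$ and $\theta\le1+2$.

*Proof of Theorem 1.3.* *The coefficient.* Given a set system, add $m+1$ facilities representing empty sets. Let these form $S$, and put $k=m+1$. An admissible solution contains at most $m$ of the original sets. If they leave a fraction $\xi$ uncovered, its cost is $n(1+(\theta^z-1)\xi)$.

If a cover exists, let $O$ consist of it and one member of $S$. This set is admissible, and $d^*_p=1$. Every new center has $\ell_i\ge2$, so $b_p=\min\{\theta,3\}=\theta$. The assumed algorithm must then achieve $\xi\le\kappa$. For $\zeta<1/e-\kappa$, this distinguishes the two kinds of set system.

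*The running time.* Put $q=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$. Given a formula with $M\ge q$ clauses, divide them into $m=\lceil M/q\rceil\le2M/q$ blocks of at most $q$ clauses. Form a graph $(V,E)$ with a vertex for each block and each assignment to its variables that satisfies it. Join two vertices if they disagree on a variable. A block has at most $8^q$ vertices and shares variables with at most $3qc_0$ blocks, including itself. Hence $|E|\le3qc_064^qm$.

A satisfying assignment gives an independent set of size $m$. Conversely, suppose that $m$ vertices induce $u$ edges. Deleting an endpoint of each edge leaves consistent assignments for at least $m-u$ distinct blocks. They extend to an assignment violating at most $qu$ clauses. In the unsatisfiable case, therefore, $u\ge\gamma M/q\ge\gamma m/2$. Since $\varepsilon\le256^{-q}$, this implies $2u>\varepsilon|E|$ once $\varepsilon$ is small enough.

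Take the coverage metric with $\theta=3$, edges as clients and vertices as facilities. Set $S=V$ and $k=|V|$; if $V$ is empty, the formula is unsatisfiable. Add $m$ locations, each holding one client and one new facility, at distance $3|E|+3$ from all other locations.

In the satisfiable case, close an independent set of size $m$ and open the new facilities. This admissible solution has $\Phi(O)=\operatorname{cost}(O)=|E|$. In the unsatisfiable case, an admissible solution either omits a new facility and costs more than $3|E|$, or closes $m$ vertices and costs at least $|E|+2u>(1+\varepsilon)|E|$. The guarantee of Theorem 1.1 thus distinguishes the cases.

For fixed $\varepsilon$ the instance has size polynomial in $M$. Since $\log_2(1/\varepsilon)\le16q$, we have $(1/\varepsilon)^{cm}\le2^{32cM}$. The choice $c=\gamma/64$ contradicts the hypothesis. ∎

## 7 The final algorithm and its applications

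*Proof of Theorem 1.1.* Set $1/\delta=\lceil132z/\varepsilon\rceil$. Let $d_{\min}$ and $d_{\max}$ be the least and greatest positive client–facility distances, taking both to be $1$ if there are none. Apply Proposition 2.1 for every

$$U=2^jd_{\min},\qquad0\le j\le\lceil\log_2(nd_{\max}/d_{\min})\rceil,$$

and return the cheapest listed set. The number of scales is polynomial in the input length.

Fix an admissible $O$. If its cost is positive, then $d_{\min}\le\|d^*\|\le nd_{\max}$. Some scale therefore satisfies $\|d^*\|\le U\le2\|d^*\|\le2\|b\|$. By (2.1),

$$\operatorname{cost}(X)\le(1+66\delta)^z\,\Phi(O)\le e^{\varepsilon/2}\,\Phi(O)\le(1+\varepsilon)\,\Phi(O).$$

If its cost is zero, then $b=0$ as well. The scale $U=d_{\min}$ gives $\operatorname{cost}(X)\le(33\delta d_{\min})^z<d_{\min}^z$, which forces $\operatorname{cost}(X)=0$. ∎

*Proof of Corollary 1.2.* Let $O'$ consist of the bad centers and the proxies. If $|O'|<|S|$, add members of $S$ until the sizes agree. Then $|O'|\le k$ and $|S\setminus O'|\le|O'\setminus S|\le m$, so $O'$ is admissible. For a client of a good center $i$, both distances in its term of $\Phi(O')$ are at most $d(p,\phi_i)$. For a client of a bad center $i$, they are at most $d(p,i)$ and $3d(p,i)$, respectively. Sum these bounds and apply Theorem 1.1. ∎

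*Proof of Corollary 1.4.* We may take $\varepsilon$ rational. By [23, Theorem 1.1], a set $X$ of at most $k$ facilities with cost at most $(1+2/e+\varepsilon)\operatorname{opt}_k$ can be found in deterministic polynomial time. Apply Theorem 1.1 with anchor $X$, accuracy $\varepsilon/3$ and $m=\lceil L_0\log N\rceil$. If the result costs less than $\operatorname{cost}(X)/(1+\varepsilon/3)$, replace $X$ by it and repeat. Otherwise stop.

The cost never increases and cannot fall below $\operatorname{opt}_k$. Hence there are $O(1/\varepsilon)$ calls, each taking polynomial time. For the last call, apply Corollary 1.2 with $O\setminus X$ bad and each member of $O\cap X$ as its own proxy. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the stopping rule gives the stated inequality. ∎
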